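# Pruning in Place of Fine-Tuning: The Exact Error of the Best Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary masks over frozen pre-trained weights often perform as well as fine-tuning. We ask how closely a mask can reproduce the fine-tuned layer itself, on all inputs and with no extra neurons. For random weights with density $\rho>0$ at zero, we determine the optimum over all masks, including its leading constant. Take an $n\times n$ layer, a low-rank update with entries $\pm\delta$, and a small sparsity $s\gtrsim\sqrt\delta$. The least operator-norm error is
$$(2+o(1))\sqrt{n\Big(\frac{\delta^2}{s}+\frac{s^3}{12\rho^2}\Big)},$$
and a one-pass rule attains it. We also give an exact formula for LoRA updates of fixed rank with bounded random factors. Moreover, with high probability, *every* update with entries at most $\delta$ can be matched to within $O(\sqrt n\,\delta^{3/4})$, whatever its rank and its dependence on the weights. Our lower bounds rest on an Alon–Boppana theorem that holds for all masks at once, at polynomially large degrees.

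## 1 Introduction

Fine-tuning replaces a pre-trained weight matrix $W$ by $W+\Delta$, where $\Delta$ has small entries and often low rank (Hu et al., 2022). *Adapting by pruning* (Gao et al., 2021) replaces it by $M\odot W$, where $M$ is a learnt binary mask. On BERT the two reach similar accuracy. The analysis of Gao et al. compares their algorithm with the best relaxed mask. It does not say how good the best mask is.

In this paper, we ask: **how close can $M\odot W$ be to $W+\Delta$, and which mask comes closest?**

Entry by entry, pruning is almost useless, since deleting $W_{ij}$ helps only if $|W_{ij}|<2|\Delta_{ij}|$. As a linear map, however, the deleted weights can average to $-\Delta$, leaving a residual that looks like noise. The main difficulty is to rule out anything better. There are exponentially many masks, and one of them might make the residual nearly orthogonal, which would halve its norm. Table 1 places our results among earlier guarantees.

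| | No extra weights | New target | Exact optimum over masks |
|---|:-:|:-:|:-:|
| Strong lottery tickets | | ✓ | |
| Analyses of magnitude pruning | ✓ | | |
| Ours | ✓ | ✓ | ✓ |

*Table 1: Approximation guarantees for masking alone.*

**Contributions.** Firstly, we show that one weight matrix can be pruned to imitate all of its small fine-tunings, by rounding a convex program (§3.1).

Secondly, we compute the optimal error for low-rank updates up to a factor $1+o(1)$, with free sparsity (§3.2) and with prescribed sparsity (§3.3). The case $\Delta=0$ shows that, for symmetric weight distributions and small sparsity, no mask asymptotically beats magnitude pruning in operator norm.

Finally, we derive consequences for deep networks and for *connection recovery*, which Gao et al. found important in practice. On an already pruned layer, recovery improves the dependence on $\delta$ from $\delta^{1/2}$ to $\delta^{3/4}$ (§4). The four theorems are proved in the Supplementary Material below.

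## 2 Related Work

**Masks and Lottery Tickets.** Masking pre-trained weights was also studied empirically by Mallya et al. (2018), Zhao et al. (2020) and Radiya-Dixit and Wang (2020). The last of these found that deleting 1–13% of BERT suffices on GLUE. Strong lottery ticket theorems (Malach et al., 2020; Pensia et al., 2020; Burkholz, 2022; Kumar and Natale, 2026) approximate arbitrary targets, but prune a network larger than the target. Here the two networks have the same size.

Qian and Klabjan (2021) bound the error of magnitude pruning through operator norms. Koyuncu (2026) computes its effect on one neuron, and Zhang et al. (2026) its entrywise error alongside a trained adapter. These works analyse given rules, whereas we optimise over all masks.

**Random Matrices.** The principle that unbiased entrywise sparsification has small operator-norm error is due to Achlioptas and McSherry (2007). Our upper bounds use the sharp inequalities of Bandeira et al. (2023) and Brailovskaya and van Handel (2024).

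Sharp lower bounds of Alon–Boppana type (Nilli, 1991; Srivastava and Trevisan, 2018; Polyanskii and Sadykov, 2023) use large diameter or girth. Both are absent at polynomial degree. The closest work to our lower bound is Augeri (2024). She shows that the spectrum of a bounded sparse Wigner matrix can deviate at speed $n^2p$ only towards solutions of quadratic vector equations. Theorem 3 expresses a similar rigidity, with a direct proof. It allows unbounded entries and identifies the variance profile as that of the chosen mask.

## 3 Our Method

Let $W,\Delta\in\mathbb R^{m\times n}$, scaled so that weights are of order one. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator norm, the nuclear norm and the largest absolute entry. The loss of $M\in\{0,1\}^{m\times n}$ is its worst error on a unit input:
$$\mathcal L(M)=\|M\odot W-(W+\Delta)\|.$$
Its sparsity is its fraction of zeros.

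Throughout, $n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$, and "whp" means with probability tending to one. The constant $\rho>0$ is fixed, while $\delta$ and $s$ may depend on $n$. Except in Theorems 3 and 4, we set
$$\tau=\sqrt{2\delta/\rho},\qquad p=\rho\tau,\qquad d=np,\qquad \kappa=\Big(\frac8{9\rho}\Big)^{1/4}.$$
Thus $\tau\sqrt{p/3}=\kappa\delta^{3/4}$.

### 3.1 Continuous Approximation

We first replace deletions by probabilities $q\in[0,1]^{m\times n}$, supported on the entries with $|W_{ij}|\le\tau$. Consider the convex program
$$
\begin{aligned}
&\min_q\ \|q\odot W+\Delta\|\quad\text{subject to}\\
&\sum_j q_{ij}W_{ij}^2\le p\tau^2n\ \ \forall i,\qquad \sum_i q_{ij}W_{ij}^2\le p\tau^2m\ \ \forall j,\qquad \sum_{ij}q_{ij}\le2.1\,pmn.
\end{aligned}\tag{1}
$$
We round a solution by deleting each weight independently with probability $q_{ij}$.

**Theorem 1.** *Suppose that the entries of $W$ are independent, each with density at least $\rho$ on $[-\tau,\tau]$, and that $d\gg\log^4n$. Whp, $W$ has the following property. For every $\Delta$ with $\|\Delta\|_\infty\le\delta$, rounding (1) gives, with probability $1-o(1)$, a mask of sparsity at most $3\sqrt{\rho\delta}$ with*
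$$\mathcal L(M)\le5\kappa(\sqrt m+\sqrt n)\,\delta^{3/4}.$$

The order of the quantifiers matters, because a fine-tuning update is computed from $W$. Leaving $W$ unpruned can cost $\delta\sqrt{mn}$, which is larger by a factor of order $\sqrt d$. The weights need not be centred or identically distributed. For example, $W$ may be any matrix with bounded entries plus Gaussian noise of fixed variance.

### 3.2 Optimality Analysis

For a non-negative $m\times n$ matrix $S$ and probability vectors $\alpha\in\mathbb R^m$, $\beta\in\mathbb R^n$, define
$$\Phi_S(\alpha,\beta)=\sum_i\sqrt{\alpha_i(S\beta)_i}+\sum_j\sqrt{\beta_j(S^\top\alpha)_j},\qquad \Lambda(S)=\max_{\alpha,\beta}\Phi_S(\alpha,\beta).$$
This is a concave maximisation. By Cauchy–Schwarz,
$$\Lambda(S)\le\Big(\max_i\sum_jS_{ij}\Big)^{1/2}+\Big(\max_j\sum_iS_{ij}\Big)^{1/2}.\tag{2}$$
If $S$ is constant, the uniform vectors give equality. Absolute values and fractional powers of matrices are entrywise below.

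**Assumption 1.** *The entries of $W$ are i.i.d. with a bounded density $f$ that is continuous at $0$, and $f(0)=\rho$.*

**Assumption 2.** *For every $\varepsilon>0$, the matrices $A=A_n$ satisfy the following for large $n$.*

*(a) Some $Y$ of rank $o(d)$ has $\|Y-\operatorname{sign}(A)\odot|A|^{1/2}\|_\infty\le\varepsilon$.*

*(b) Some $\alpha,\beta$ with entries $O_\varepsilon(1/n)$ have $\Phi_{|A|^{3/2}}(\alpha,\beta)\ge\Lambda(|A|^{3/2})-\varepsilon\sqrt n$.*

Part (b) says that $\Lambda$ is not determined by a vanishing fraction of the neurons. Assumption 2 holds for every $\pm1$ matrix of rank $o(d)$. It also holds almost surely for LoRA updates $A_{ij}=\langle u_i,v_j\rangle$, where $(u_i)$ and $(v_j)$ are i.i.d. sequences in the unit ball of a fixed $\mathbb R^r$ (§D).

**Theorem 2.** *Let Assumption 1 hold, with $\delta\to0$ and $d\gg\log^4n$. Let $\Delta=\delta A$, where $A$ is deterministic, $\|A\|_\infty\le1$, and $A$ satisfies Assumption 2. Then whp*
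$$\min_M\mathcal L(M)=\kappa\,\delta^{3/4}\Big(\Lambda\big(|A|^{3/2}\big)+o(\sqrt n)\Big).$$
*The upper bound holds without Assumption 2.*

In particular, the worst update fixed in advance costs $(1+o(1))\kappa(\sqrt m+\sqrt n)\delta^{3/4}$. For standard Gaussian weights, $\kappa\approx1.22$. Theorem 1 is therefore tight up to its factor 5.

The lower bound comes from the next result. It says that no mask can achieve a smaller norm than independent noise with the same profile of squared entries.

**Theorem 3.** *Fix $K,L,\varepsilon>0$, and let $p\to0$ with $d=np\gg\log n$. Let $Z\in\mathbb R^{m\times n}$ have independent entries with $\mathbb E\big[e^{-Z_{ij}^2}\mathbf 1[Z_{ij}\ne0]\big]\le Lp$. Let $D$ be deterministic with $\|D\|_\infty\le Lp$. For $B\in\{-1,0,1\}^{m\times n}$, put*
$$P=B\odot Z,\qquad E=P+D,\qquad T_{ij}=P_{ij}^2\,\mathbf 1[|P_{ij}|\le K].$$
*Whp, every $B$ with $\|E\|\le L\sqrt d$ satisfies:*

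*(a) $\|E\|\ge\Phi_T(\alpha,\beta)-\varepsilon\sqrt d$ for all probability vectors $\alpha,\beta$ with entries at most $L/n$;*

*(b) $\|E\|\ge(\sqrt m+\sqrt n)\big(\frac1{mn}\sum_{ij}T_{ij}\big)^{1/2}-\varepsilon\sqrt d$.*

For instance, take $Z$ to be Bernoulli and $D=0$. Then whp *every* signing of the random bipartite graph $G(n,n,p)$ has norm at least $(2-o(1))\sqrt{np}$, throughout $\log n/n\ll p\ll1$. At $p=1$, Hadamard matrices achieve half of this.

### 3.3 Window Pruning Algorithm

The optimum in Theorem 2 is attained by deleting each weight that falls in a short window. Fixing the window's probability lets the user choose the sparsity.

> **Algorithm 1: Window Pruning**
>
> **Inputs:** weights $W$, their density $f$, update $\Delta$, and optionally a sparsity $s$.
>
> **Pruning:** for each $(i,j)$, choose an interval $I_{ij}$ near zero with $\int_{I_{ij}}wf(w)\,dw=-\Delta_{ij}$, such that:
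> - if $s$ is not given, $0$ is an endpoint of $I_{ij}$;
> - if $s$ is given, $\int_{I_{ij}}f(w)\,dw=s$.
>
> **Output:** $M_{ij}=\mathbf 1[W_{ij}\notin I_{ij}]$.

**Theorem 4.** *Let Assumption 1 hold, with $s\to0$, $ns\gg\log^4n$ and $0\le\delta=O(s^2)$. Let $\Delta=\delta A$ for a deterministic $\pm1$ matrix $A$ of rank $o(ns)$. Whp, the least loss among masks with $\lfloor smn\rfloor$ zeros is*
$$(1+o(1))(\sqrt m+\sqrt n)\sqrt{\frac{\delta^2}s+\frac{s^3}{12\rho^2}}.$$
*Algorithm 1 attains this value after $o(n)$ entries are changed to make the count exact.*

The curve is U-shaped. If few weights are deleted, they must be large in order to carry the update. If many are deleted, the layer is damaged. The minimum is at $s=\sqrt{2\rho\delta}$ and agrees with Theorem 2. For $s\gg\sqrt\delta$, adaptation adds nothing at leading order to the error of compression. For $\delta=0$ and symmetric $f$, Algorithm 1 is magnitude pruning.

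## 4 Consequences

### 4.1 Deep Networks

Consider a fixed number $\ell$ of layers $x\mapsto\varphi(W_kx/\sqrt n)$ of width $n$, where $\varphi$ is 1-Lipschitz and $\varphi(0)=0$. Suppose each $W_k$ satisfies the hypotheses of Theorem 1, and put $\epsilon=10\kappa\delta^{3/4}$.

Whp, every fine-tuning with $\|\Delta_k\|_\infty\le\delta$ and $\|W_k+\Delta_k\|\le c\sqrt n$ is matched by a pruning of the same network, with error at most $(c+\epsilon)^\ell-c^\ell$ on the whole unit ball. Indeed, the error $e_k$ after $k$ layers satisfies $e_k\le(c+\epsilon)e_{k-1}+\epsilon c^{k-1}$.

### 4.2 Topological Analysis

With free sparsity, Algorithm 1 deletes connection $(i,j)$ with probability $(1+o(1))\sqrt{2\rho|\Delta_{ij}|}$. It deletes exactly the weights whose sign would flip under an inflated update of size $(1+o(1))\sqrt{2|\Delta_{ij}|/\rho}$ in the direction of $\Delta_{ij}$. This resembles the sign-agreement criterion of Zhou et al. (2019), with the update replaced by its signed square root.

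### 4.3 Ablation Study

**Rank.** The rank condition in Theorem 2 cannot be weakened to $O(d)$. Let $m=n$, and let $A$ be an $r\times r$ Hadamard matrix blown up into equal blocks. Then $\|\Delta\|=\delta n/\sqrt r$. For $r\ge d$, deleting nothing already gives less than half of $2\kappa\sqrt n\,\delta^{3/4}$.

**Connection Recovery.** Suppose the layer has already been pruned by magnitude, to any sparsity, so that $M_0=\mathbf 1[|W|>t]$ with $t\ge\max(\tau,2\delta)$. The target is now $M_0\odot W+\Delta$.

If recovery is allowed, let $M'$ be the mask that Theorem 1 gives for $-\Delta$, and restore the weights that $M'$ deletes. The mask $M_0+1-M'$ is binary and has error $O(\sqrt n\,\delta^{3/4})$.

If recovery is forbidden, let $\Delta=\delta uv^\top$ with sign vectors $u,v$. For every $W$, every mask $M\le M_0$ has error at least
$$\min\Big\{\tfrac12\|\Delta\|,\ \sqrt{tn\delta/8}\Big\}.$$
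To see this, put $P=(M_0-M)\odot W$ and $E=P+\Delta$. If $\|E\|\le\|\Delta\|/2$, then $\sum|P_{ij}|\ge|u^\top Pv|\ge\delta mn/2$. On the support of $P$ we have $E_{ij}^2\ge P_{ij}^2/4\ge t|P_{ij}|/4$. Hence $m\|E\|^2\ge\|E\|_F^2\ge t\delta mn/8$.

## 5 Conclusion

We determined how accurately a mask can replace a small low-rank update of a random layer, and showed that an entrywise rule is asymptotically optimal.

The results have three limits. They assume independent weights, and we have run no experiments on trained models. The exact constants require vanishing sparsity. The lower bounds concern one layer on all inputs, so a mask trained for a single task may do better on that task. The exact error at constant sparsity, or at rank comparable to $n\sqrt\delta$, remains open.

# Supplementary Material

In §B, §D and §E we rescale by setting
$$Z=W/\tau,\qquad D=\Delta/\tau,\qquad P=(1-M)\odot Z,\qquad E=P+D,$$
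so that $\mathcal L(M)=\tau\|E\|$. We write $x_\pm=\max(\pm x,0)$. A bar over a vector or matrix replaces its entries of modulus greater than $K$ by zero.

## A. A Norm Bound

We use the following result of Brailovskaya and van Handel (2024), also stated in Bandeira et al. (2023, Theorem 1.4). Let $H$ be a sum of independent centred self-adjoint $N\times N$ matrices, each of norm at most $R$. Put $\sigma^2=\|\mathbb EH^2\|$ and $v^2=\|\operatorname{Cov}(H)\|$, where $\operatorname{Cov}(H)$ is the covariance matrix of the entries. With probability at least $1-2Ne^{-t}$,
$$\|H\|\le\|H_{\rm free}\|+C\big(\sqrt{v\sigma}\log^{3/4}N+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$
Here $C$ is universal. By Lehner (1999), as stated in Bandeira et al. (2023, Lemma 2.4),
$$\|H_{\rm free}\|=\inf_{V\succ0}\lambda_{\max}\big(V^{-1}+\mathbb E[HVH]\big).$$

**Lemma 1.** *Let $X\in\mathbb R^{m\times n}$ have independent centred entries of size $O(1)$ and variances at most $S_{ij}$. Suppose the row and column sums of $S$ are $O(d)$, with $d\gg\log^4n$. Then $\|X\|\le\Lambda(S)+o(\sqrt d)$ with probability at least $1-n^{-10}$, uniformly over such $X$.*

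*Proof.* Let $H$ and $\breve S$ be the symmetric dilations of $X$ and $S$. Then $R,v=O(1)$ and $\sigma=O(\sqrt d)$. For $t=12\log n$, the error term is $o(\sqrt d)$. Restricting to diagonal $V$ and applying the minimax theorem gives
$$\|H_{\rm free}\|\le\inf_{x>0}\max_\pi\sum_k\pi_k\big(x_k^{-1}+(\breve Sx)_k\big)=\max_\pi\,2\sum_k\sqrt{\pi_k(\breve S\pi)_k},$$
where $\pi$ ranges over probability vectors. For $\pi=(a\alpha,(1-a)\beta)$, the last objective equals $2\sqrt{a(1-a)}\,\Phi_S(\alpha,\beta)\le\Lambda(S)$. ∎

## B. Proof of Theorem 1

The law of each $Z_{ij}$ is a mixture in which the uniform law on $[-1,1]$ has weight $2p$. Enlarge the probability space and mark the entries drawn from this component. Let $X$ equal $Z$ on marked entries and zero elsewhere. Its entries are i.i.d. and symmetric, with
$$\mathbb EX_{ij}^2=2p/3,\qquad \mathbb E(yX_{ij})_-=p|y|/2.$$
By Chernoff's bound, whp every $q\in[0,1]^{m\times n}$ supported on marked entries is feasible in (1).

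We have $\|D\|_\infty\le p/2$. So, for all updates at once, the minimax theorem gives
$$
\begin{aligned}
\min_{q\in[0,1]^{m\times n}}\|q\odot X+D\|&=\max_{\|Y\|_*\le1}\Big(\langle Y,D\rangle-\sum_{ij}(Y_{ij}X_{ij})_-\Big)\\
&\le\max_{\|Y\|_*\le1}\sum_{ij}\big(\mathbb E(Y_{ij}X_{ij})_--(Y_{ij}X_{ij})_-\big)=:\Xi.
\end{aligned}
$$

We bound $\Xi$ by symmetrisation and contraction, as in matrix completion (Davenport et al., 2014). Let $\psi$ be convex and non-decreasing, let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and let $\epsilon_k$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand, 1991, proof of Theorem 4.12) states that, over any bounded set of vectors $t$,
$$\mathbb E\psi\Big(\sup_t\sum_k\epsilon_k\phi(t_k)\Big)\le\mathbb E\psi\Big(\sup_t\sum_k\epsilon_kt_k\Big).$$
Symmetrising, applying this conditionally on $X$, and using the symmetry of the entries, we obtain
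$$\mathbb E\psi(\Xi)\le\mathbb E\psi\Big(2\max_{\|Y\|_*\le1}\sum_{ij}\epsilon_{ij}(Y_{ij}X_{ij})_-\Big)\le\mathbb E\psi(2\|X\|).$$
Put $\Gamma=(\sqrt m+\sqrt n)\sqrt{2p/3}$ and $\psi(x)=(x-2.05\,\Gamma)_+$. By Lemma 1, (2) and $\|X\|\le\sqrt{mn}$, the right side tends to zero. Hence $\Xi\le2.1\,\Gamma$ whp, and then (1) has value at most $2.1\,\tau\Gamma$ for every update.

Now fix $W$ and a feasible $q$. The rounding error $(1-M-q)\odot Z$ has independent centred entries bounded by 1, with variances at most $q_{ij}Z_{ij}^2$. By Lemma 1, (2) and the constraints, its norm is whp at most $(1+o(1))(\sqrt m+\sqrt n)\sqrt p$. Therefore
$$\mathcal L(M)\le\big(2.1\sqrt2+\sqrt3+o(1)\big)\,\kappa(\sqrt m+\sqrt n)\delta^{3/4},$$
and $2.1\sqrt2+\sqrt3<5$. The sparsity is whp at most $(2.1+o(1))p<3\sqrt{\rho\delta}$. ∎

## C. Proof of Theorem 3

We show that the resolvent of every admissible $E$ satisfies an approximate self-consistent inequality. The failure probability will be small enough for a union bound over masks.

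### C.1 Counting and decoupling

Put $R=4L^2$. Rows and columns of $D$ have norm $O(p\sqrt n)=o(\sqrt d)$. Hence, if $\|E\|\le L\sqrt d$, rows and columns of $P$ have squared norm at most $Rd$.

For a row $z$ of $Z$, let $\mathcal U(z)$ be the set of vectors $u=b\odot z$ with $b\in\{-1,0,1\}^n$ and $\|u\|^2\le Rd$. Bounding the indicator of the last condition by $e^{Rd-\|u\|^2}$ gives
$$\mathbb E|\mathcal U(z)|\le e^{Rd}\prod_j\Big(1+2\,\mathbb E\big[e^{-z_j^2}\mathbf 1[z_j\ne0]\big]\Big)\le e^{C_0d},\qquad C_0=R+2L.\tag{3}$$
Let $\xi_j=\mathbf 1[0<|z_j|\le K]$, so that $\mathbb E\xi_j\le Le^{K^2}p$. For a symmetric matrix $G$, define
$$Q(z,G)=\max_{u,u'\in\mathcal U(z)}\Big|\sum_{j\ne k}\bar u_jG_{jk}u'_k\Big|.$$

**Lemma 2.** *Fix $\theta>0$. For large $n$, every row $z$ and every deterministic symmetric $G$ with $\|G\|\le1$ satisfy $\mathbb Ee^{\theta Q(z,G)}\le e^{(C_0+1)d}$.*

*Proof.* We use the decoupling device of Bourgain and Tzafriri (1987). For a uniformly random $J\subseteq[n]$, the off-diagonal sum is four times the average of its part with $j\in J$ and $k\notin J$. Thus $Q\le4K\,\mathbb E_JQ_J$, where
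$$Q_J=\max_v\sum_{j\in J}\xi_j|(Gv)_j|$$
and $v$ ranges over the members of $\mathcal U(z)$ supported outside $J$. By Jensen's inequality, it suffices to bound $\mathbb Ee^{tQ_J}$ for fixed $J$ and $t=4K\theta$.

Condition on the coordinates outside $J$, which determine the possible $v$. Fix one, and put $y=Gv$, so that $\|y\|^2\le Rd$. Splitting the coordinates at $h=2tR$ gives
$$
\begin{aligned}
\log\mathbb E\exp\Big(t\sum_{j\in J}\xi_j|y_j|\Big)&\le Le^{K^2}p\,te^{th}\sum_{|y_j|\le h}|y_j|+t\sum_{|y_j|>h}|y_j|\\
&\le O\big(p\sqrt{nd}\big)+tRd/h.
\end{aligned}
$$
This is $O(\sqrt p\,d)+d/2$, which is at most $d$ for large $n$ because $p\to0$. Sum over $v$ and use (3). ∎

### C.2 An event that covers all masks

Fix $\eta\in(0,1)$ and put $g=1/(\eta\sqrt d)$. Let $\lambda$ range over the boundedly many positive multiples of $\eta\sqrt d$ up to $(L+2)\sqrt d$. For a matrix $X$ with $\|X\|\le\lambda-\eta\sqrt d$, set
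$$G(X)=\lambda(\lambda^2-X^\top X)^{-1}.$$
This matrix is positive definite and has norm at most $g$.

Split the rows into $k$ blocks with sizes in $[m/(2k),2m/k]$, where $k$ is a constant. Since $d\gg\log n$, Chernoff's bound shows that whp, for every block $I$ and column $j$,
$$\#\{i\in I:0<|Z_{ij}|\le K\}\le C_1d/k.\tag{4}$$
Here $C_1$ does not depend on $k$. Choose $k\ge K^2C_1/\eta^2$.

Write $Z_i$ for row $i$ of $Z$, and $E_{-I}$ for $E$ without the rows in $I$. We claim that whp, for all $\lambda$, all blocks $I$ and all $B$ with $\|E\|\le\min(L\sqrt d,\lambda-\eta\sqrt d)$,
$$\sum_{i\in I}Q\big(Z_i,G(E_{-I})\big)\le\eta\sqrt d\,|I|.\tag{5}$$

Fix $\lambda$ and $I$, and condition on the rows of $Z$ outside $I$. List all matrices of norm at most $\lambda-\eta\sqrt d$ whose row $i$ lies in $\mathcal U(Z_i)+D_i$ for each $i\notin I$. This list contains every possible $E_{-I}$. By (3) and independence, its expected length is at most $e^{C_0dm}$.

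The rows in $I$ are independent of one another and of the list. Apply Lemma 2 to $G(E_{-I})/g$. By Markov's inequality, each listed matrix violates (5) with probability at most
$$\exp\big((C_0+1-\theta\eta^2)\,d\,|I|\big).$$
With $\theta=(C_0+1)(2k+1)/\eta^2$, the total failure probability is at most $e^{-dm}$. A union bound over $\lambda$ and $I$ proves the claim.

### C.3 The resolvent inequality

Assume (4) and (5), and take any $B$ with $\|E\|\le L\sqrt d$. Choose $\lambda$ in the grid with $\eta\sqrt d\le\lambda-\|E\|\le2\eta\sqrt d$. Put $G=G(E)$, $F=G(E^\top)$ and $G^I=G(E_{-I})$.

For $i\in I$ we have $G^I\preceq G(E_{-i})\preceq G$. The Schur complement formula gives
$$\lambda-\frac1{F_{ii}}=E_i^\top G(E_{-i})E_i\ge E_i^\top G^IE_i\ge P_i^\top G^IP_i-o(\sqrt d),$$
where the last step uses $g\|P_i\|\|D_i\|=o(\sqrt d)$. Since $G^I\succeq0$ and $P_i,\bar P_i\in\mathcal U(Z_i)$,
$$P_i^\top G^IP_i\ge2\bar P_i^\top G^IP_i-\bar P_i^\top G^I\bar P_i\ge\sum_jT_{ij}G^I_{jj}-3Q(Z_i,G^I).$$
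The matrix $G-G^I$ is positive semidefinite, with rank at most $|I|$ and norm at most $g$. So its trace is at most $g|I|$, and (4) yields
$$\sum_{i\in I}\sum_jT_{ij}(G_{jj}-G^I_{jj})\le K^2C_1\frac dk\,g|I|\le\eta\sqrt d\,|I|.$$
Combining these bounds with (5), we find $a_i\ge0$ with
$$\frac1{F_{ii}}+\sum_jT_{ij}G_{jj}\le\lambda+a_i,\qquad\sum_ia_i\le5\eta m\sqrt d.$$
The same argument applies to the transpose, with the same grid and with constants adjusted for $m/n$. It gives $b_j\ge0$ with
$$\frac1{G_{jj}}+\sum_iT_{ij}F_{ii}\le\lambda+b_j,\qquad\sum_jb_j\le5\eta n\sqrt d.$$
Average these inequalities with weights $\alpha_i/2$ and $\beta_j/2$. By the AM–GM inequality,
$$\lambda+O(L\eta\sqrt d)\ge\frac12\sum_i\Big(\frac{\alpha_i}{F_{ii}}+F_{ii}(T\beta)_i\Big)+\frac12\sum_j\Big(\frac{\beta_j}{G_{jj}}+G_{jj}(T^\top\alpha)_j\Big)\ge\Phi_T(\alpha,\beta).$$
Taking $\eta$ small proves (a).

For (b), let $r_i$, $c_j$ and $t$ be the row sums, column sums and total of $T$. The claim is trivial unless $t=\Omega(\varepsilon^2nd)$. In that case $\alpha_i=r_i/t$ and $\beta_j=c_j/t$ are $O(1/n)$, so (a) applies with a larger constant $L$. Cauchy–Schwarz and convexity give
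$$\sum_j\sqrt{\beta_j(T^\top\alpha)_j}=\frac1t\sum_j\Big(c_j\sum_iT_{ij}r_i\Big)^{1/2}\ge\frac1t\sum_{ij}T_{ij}\sqrt{r_i}=\frac1t\sum_ir_i^{3/2}\ge\sqrt{t/m}.$$
Likewise, the other half of $\Phi_T$ is at least $\sqrt{t/n}$. ∎

## D. Proof of Theorem 2

Under Assumption 1, the density of $Z_{ij}$ is $O(p)$ everywhere and $(1+o(1))p$ uniformly on bounded sets. Also $D=pA/2$. Hence Theorem 3 applies with $B=1-M$. Put $S=|A|^{3/2}$. We must show that whp
$$\min_M\|E\|=\sqrt{p/3}\,\Lambda(S)+o(\sqrt d).$$

**Upper bound.** The windows in Algorithm 1 exist by the intermediate value theorem. In units of $\tau$, their endpoints are $0$ and $-(1+o(1))\operatorname{sign}(A_{ij})|A_{ij}|^{1/2}$, uniformly in $i,j$. The entries of $E$ are independent, bounded and exactly centred. Their variances are at most $(1+o(1))pS_{ij}/3$. Now apply Lemma 1.

**Lower bound.** By (2), we need only consider masks with $\|E\|\le L_0\sqrt d$, where $L_0$ depends only on the bounds on $m/n$. Rows and columns of $P$ then have squared norm at most $Rd$, with $R=4L_0^2$.

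Fix $\varepsilon\in(0,1)$ and take the deterministic $Y,\alpha,\beta$ of Assumption 2. Let $L/n$ bound the entries of $\alpha$ and $\beta$, and set $K=LR/\varepsilon$. Constants in $O(\cdot)$ below do not depend on $\varepsilon$. Since $\bar P_{ij}\in\{0,Z_{ij}\}$, every mask satisfies
$$T_{ij}\ge-Y_{ij}\bar P_{ij}-(Z_{ij}^2+Y_{ij}Z_{ij})_-.\tag{6}$$

The last term does not depend on the mask. It lies in $[0,1]$ and has mean $p|Y_{ij}|^3/6+o(p)$. Bernstein's inequality and $d\gg\log n$ show that whp, for all $i$,
$$\sum_j\beta_j(Z_{ij}^2+Y_{ij}Z_{ij})_-\le\frac p6(S\beta)_i+O(\varepsilon p).$$

For the other term, write $-\bar P=D-E+(P-\bar P)$. Each row of $P-\bar P$ has $\ell_1$ norm at most $Rd/K$. Hence
$$-\sum_j\beta_jY_{ij}\bar P_{ij}\ge\frac p2(S\beta)_i-e_i-O(\varepsilon p),\qquad e_i=\Big|\sum_j\beta_jY_{ij}E_{ij}\Big|.$$
For a suitable diagonal sign matrix $\Sigma$,
$$\sum_ie_i=\langle E,\Sigma Y\operatorname{diag}(\beta)\rangle\le\frac Ln\,\|E\|\sqrt{\operatorname{rank}Y}\,\|Y\|_F=o(d).$$

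Thus (6) gives $\frac p3(S\beta)_i\le(T\beta)_i+e_i'$, where $e_i'\ge0$ and $\sum_ie_i'=O(\varepsilon d)$. By Cauchy–Schwarz, $\sum_i\sqrt{\alpha_ie_i'}=O(\sqrt{\varepsilon d})$. The same holds for columns, so
$$\Phi_T(\alpha,\beta)\ge\sqrt{p/3}\,\Phi_S(\alpha,\beta)-O(\sqrt{\varepsilon d}).$$
Theorem 3(a) and Assumption 2(b) now give $\|E\|\ge\sqrt{p/3}\,\Lambda(S)-O(\sqrt{\varepsilon d})$ for all masks. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**The examples in §3.2.** For a sign matrix, take $Y=A$ and uniform $\alpha,\beta$.

For $A_{ij}=\langle u_i,v_j\rangle$, partition the unit ball into finitely many cells of diameter at most $\gamma$, and group rows and columns by cell. Almost surely, for large $n$, every non-empty group has size $\Omega(n)$. Moreover, $A$ is entrywise within $2\gamma$ of a block-constant matrix $A'$. For small $\gamma$, the bounded-rank matrix $Y=\operatorname{sign}(A')\odot|A'|^{1/2}$ gives (a).

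Put $S'=|A'|^{3/2}$. The function $\Phi_{S'}$ is concave and invariant under permutations within groups. It therefore has a maximiser that is constant on groups, with entries $O(1/n)$. Finally, $|\Phi_S-\Phi_{S'}|\le\Lambda(|S-S'|)=O(\sqrt{\gamma n})$ by (2), which gives (b).

## E. Proof of Theorem 4

Now set $p=s$, $\tau=s/\rho$, $d=ns$ and $h=\rho\delta/s^2=O(1)$. Then $D=phA$, and the density of $Z_{ij}$ behaves as in §D. Since
$$\tau^2p\Big(h^2+\frac1{12}\Big)=\frac{\delta^2}s+\frac{s^3}{12\rho^2},$$
we must show that the least $\|E\|$ is $(1+o(1))(\sqrt m+\sqrt n)\sqrt{p(h^2+1/12)}$.

**Upper bound.** In units of $\tau$, an interval of probability $p$ with bounded left endpoint $a$ has length $1+o(1)$. Its first moment is continuous in $a$ and equals $p(a+\frac12+o(1))$. So the windows exist, with endpoints $-hA_{ij}\pm\frac12+o(1)$. The entries of $E$ are independent, bounded and centred, with variance at most $p(h^2+1/12+o(1))$. Lemma 1 and (2) give the required norm.

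By Chebyshev's inequality, the number of zeros is whp within $p^{1/4}n=o(n)$ of $\lfloor pmn\rfloor$. Whp the deleted entries form a bipartite graph with $\Omega(nd)$ edges and maximum degree $O(d)$. This graph contains a matching of size $\Omega(n)$. The same holds for the retained entries with $Z_{ij}\in[h+2,h+3]$. Flipping the mask along part of one of these matchings makes the count exact and changes $\|E\|$ by $O(1)$.

**Lower bound.** We may assume $\|E\|=O(\sqrt d)$, so that $\|P\|_F^2=O(pmn)$. Fix a large $K$, and let $\mathcal P$ be the set of deleted positions with $|Z_{ij}|\le K$. The other deleted entries number $O(pmn/K^2)$, and their absolute values sum to $O(pmn/K)$. Also,
$$|\langle A,E\rangle|\le\|E\|\sqrt{mn\operatorname{rank}A}=o(pmn).$$
Since $\langle A,D\rangle=phmn$, it follows that
$$|\mathcal P|=pmn\big(1+O(K^{-2})+o(1)\big),\qquad\sum_{\mathcal P}A_{ij}Z_{ij}=-pmn\big(h+O(K^{-1})+o(1)\big).$$
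For every mask,
$$\sum_{\mathcal P}\Big((Z_{ij}+hA_{ij})^2-\frac14\Big)\ge-\sum_{ij}\Big(\frac14-(Z_{ij}+hA_{ij})^2\Big)_+.$$
The right side does not depend on the mask. By Chebyshev's inequality, it is whp $-(1/6+o(1))pmn$. Expanding the left side gives
$$\frac1{pmn}\sum_{ij}T_{ij}\ge2h^2-\Big(h^2-\frac14\Big)-\frac16-O(K^{-1})-o(1)=h^2+\frac1{12}-O(K^{-1})-o(1).$$
Theorem 3(b), with $K$ arbitrarily large and $\varepsilon$ arbitrarily small, completes the proof. ∎
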